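# Asymptotically Minimax Recovery of a Rank-One Signal Subspace in Colored Gaussian Noise from Deficient Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one complex Gaussian signal is observed in $n$ snapshots of an $m$-sensor array, and $p$ noise-only samples are available for learning an arbitrary unknown noise covariance. For $p=m$ and fixed $n$, Dharmawansa, Atapattu, Evans and Sithamparanathan showed that the leading generalized eigenvalue acquires detection power at a signal-to-noise ratio (SNR) of order $m$. We determine how far this SNR, and the requirement $p\ge m$, can be lowered when the task is to recover the signal direction, with error measured by the whitened angle. For $m\to\infty$, $n=o(m)$ and $p\le m+O(\sqrt n)$, we bound the worst-case error distribution of every estimator and construct an estimator that attains the bound, including its constant. When $p=m$ and $\ln m\ll n\ll m$, the critical SNR is $m\sqrt{2/(n\ln(m/n))}$. There the leading generalized eigenvector needs $m/\sqrt n$, and no affine equivariant estimator does better in the worst case. When $n$ is fixed and the SNR is proportional to $m$, the known-covariance optimum at any fixed accuracy is already reached with $p\sim\phi m$ for some $\phi<1$.

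**Index Terms.** Colored noise, $F$-matrix, generalized eigenvector, minimax lower bound, sample deficiency, singular Wishart matrix, subspace swap.

## I. Introduction

An array operating in noise of unknown covariance is usually whitened with noise-only data. The leading eigenvalue of the resulting $F$-matrix serves to detect a signal, and its eigenvector serves to estimate the signal direction [2], [3], [9]. With $m$ sensors, whitening requires $p\ge m$ noise-only samples.

Dharmawansa et al. [1] obtained the exact distribution of this eigenvalue when there are only $n<m$ signal-bearing samples. At the extreme $p=m$, with $n$ fixed and SNR $\gamma\sim cm$, their receiver operating characteristic (ROC) tends to

$$P_D=1-\frac{1-P_F}{[1-(c/n)\ln(1-P_F)]^n}.\tag{1}$$

All power is lost when $\gamma=o(m)$. They relate this loss to the phase transition known in signal processing as subspace swap, and they point to $p<m$ as an open regime.

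Equation (1) is exact for the statistic it describes. It leaves open whether the barriers $\gamma\asymp m$ and $p\ge m$ belong to the data or to the method. For detection, it is known that the other eigenvalues carry information below the phase transition, at least when $n,p\ge m$ grow proportionally [4]. Here we ask the question for the signal subspace: at what SNR is it really lost?

Much is known in white noise. The leading eigenvector has a phase transition in the proportional regime [5], and a random limiting angle when $n$ is fixed and $\gamma\asymp m$ [6]. Eigenvectors that do not separate from the bulk can be slightly biased toward the signal [7], and finite dimensional laws appear in [8]. Shrinkage toward an informative target subspace can improve the alignment [10].

For unknown colored noise, the closest work is that of Gavish, Leeb and Romanov [9]. They find the limiting eigenvector angles of a spiked $F$-matrix, and the best denoiser based on whitening and singular value shrinkage, when $n\asymp m$ and $\lim p/m>1$. Local minimax limits for adaptive beamforming with a growing training set are given in [11]. To our knowledge, no sharp bound over all estimators of the direction is available when the noise sample covariance is singular or nearly so.

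**We find the asymptotic minimax distribution of the whitened angle error for $n=o(m)$, $p\le m+O(\sqrt n)$ and every SNR.** For $p=m$ and $\ln m\ll n\ll m$, three different scales emerge.

| Task and method | Critical SNR |
|---|---|
| Detection by the leading generalized eigenvalue | $m$ |
| Recovery by the leading generalized eigenvector | $m/\sqrt n$ |
| Recovery by the best estimator, in the worst case | $m\sqrt{2/(n\ln(m/n))}$ |

Thus the eigenvector can be consistent while its own eigenvalue has no power. It is nevertheless suboptimal by an unbounded factor. In the regime of (1), not knowing the covariance costs nothing asymptotically. At a given accuracy this remains true with $p\sim\phi m$ for some $\phi<1$, although the $n+p$ samples then do not even span the sensor space.

Several ingredients are classical. Reduction to the triangular group is the Hunt–Stein method [13]. The weights $1/(m+p-2j-1)$ below are, up to a shift, those of the James–Stein covariance estimator [12], which also showed that triangular rules can beat affine ones. One of our priors has the form introduced by Kiefer and Schwartz [14] to prove admissibility of tests. Each individual noise canceller is a covariance adjustment in the sense of Rao [15].

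Section II formulates the problem. Section III gives the estimator and the minimax theorem, and Section IV compares them with the leading generalized eigenpair. Section V concludes. The longer proofs are in the appendices.

*Notation.* The symbol $\dagger$ is the Hermitian transpose, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. A *standard* vector or matrix has i.i.d. $\mathcal{CN}(0,1)$ entries, and $\mathcal{CW}_m(p,\Sigma)$ is the complex Wishart law with $p$ degrees of freedom. The first $j$ rows of $X$ form $X_{[j]}$, and the leading $j\times j$ block of a square matrix $B$ is $B_j$. We write $G_a$ for a gamma variable of shape $a$ and unit scale, and $E$ for a unit exponential variable. Limits are taken as $m\to\infty$.

## II. Problem Formulation

The observations are

$$X=hs^\dagger+\Sigma^{1/2}Z\in\mathbb C^{m\times n},\qquad N=\Sigma^{1/2}Z'\in\mathbb C^{m\times p},$$

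where $s$, $Z$ and $Z'$ are independent and standard. The channel $h$ and the covariance $\Sigma\succ0$ are unknown. This is the model of [1] with the signal power absorbed into $h$, so the SNR is $h^\dagger\Sigma^{-1}h$. Put $A=XX^\dagger$ and $B=NN^\dagger$.

An estimator is a possibly randomized nonzero vector $\hat h(X,N)$, of which only the direction matters. Its error is the whitened angle $\theta$, defined by

$$\cos^2\theta=\frac{|\hat h^\dagger\Sigma^{-1}h|^2}{(\hat h^\dagger\Sigma^{-1}\hat h)(h^\dagger\Sigma^{-1}h)}.$$

This is the usual mismatch measure [16]: it is the fraction of the SNR retained by a whitened matched filter steered to $\hat h$. We work with the alignment $\mathcal R=\cot^2\theta$. The best probability of reaching alignment $x$ that can be guaranteed is

$$P^*(x;\gamma)=\sup_{\hat h}\ \inf_{(h,\Sigma):\ h^\dagger\Sigma^{-1}h\ge\gamma}\Pr(\mathcal R\ge x).$$

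All asymptotic statements assume

$$1\le n=o(m),\qquad 1\le p\le m+O(\sqrt n),\tag{2}$$

and $\gamma>0$ may depend on $m$ in any way. In particular, (2) allows every fixed value of $p-m$.

## III. Minimax Distribution of the Subspace Error

### A. Preliminaries

We use the complex versions of two Wishart facts [17, Sec. 3.2]. First, if $B\sim\mathcal{CW}_j(p,I)$ with $p\ge j$, and $X$ is a fixed $j\times n$ matrix of rank $n$, then

$$(X^\dagger B^{-1}X)^{-1}\sim\mathcal{CW}_n\big(p-j+n,(X^\dagger X)^{-1}\big).\tag{3}$$

In particular, $\mathbb EB^{-1}=I/(p-j)$ for $p>j$.

Second, put $\ell=n+p$ and $r=\min(m,\ell)$. Almost every $m\times\ell$ matrix factors uniquely as $LQ$, where $L$ is $m\times r$ and lower trapezoidal with positive diagonal, and $Q$ has orthonormal rows. For a standard matrix, $Q$ is uniform and independent of $L$. The entries of $L$ are then independent, standard below the diagonal, and satisfy $L_{ii}^2\sim G_{\ell-i+1}$.

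**Lemma 1.** Let $\Omega\succeq0$ be a deterministic $a\times a$ matrix, and suppose $\varepsilon^2=j\|\Omega\|/\operatorname{tr}\Omega\to0$. Let $Z$ be a standard $a\times j$ matrix and $H$ a uniform $a\times j$ matrix with orthonormal columns. Then both $Z^\dagger\Omega Z/\operatorname{tr}\Omega$ and $aH^\dagger\Omega H/\operatorname{tr}\Omega$ are within $O_P(\varepsilon)$ of $I$ in operator norm.

*Proof.* For a unit vector $v$, Bernstein's inequality bounds the probability that $v^\dagger Z^\dagger\Omega Zv/\operatorname{tr}\Omega$ differs from $1$ by more than $y\le1$ by $2\exp(-c_0y^2j/\varepsilon^2)$, with $c_0$ an absolute constant. A union bound over a $1/4$-net of size $9^{2j}$ proves the first claim [18, Ch. 4]. Since $j/a\le\varepsilon^2$, that claim also applies with $\Omega=I$. Now take $H=Z(Z^\dagger Z)^{-1/2}$. ∎

**Lemma 2.** Let $L$ be an $m\times r$ lower trapezoidal matrix with independent entries, standard below the diagonal, and with $L_{ii}^2\sim G_{a_i}$. Put $D=\operatorname{diag}(a_i+m-i)_{i\le r}$ and suppose $\min_iD_{ii}\to\infty$. For any random unit vector $(q,q')\in\mathbb C^r\times\mathbb C^{m-r}$ independent of $L$,

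$$|Lq+(0,q')|^2=(1+o_P(1))(q^\dagger Dq+|q'|^2).$$

*Proof.* Condition on $(q,q')$ and put $S_l=\sum_{i<l}|q_i|^2$. The coordinates of the vector are independent. For $l\le r$, the squared modulus of coordinate $l$ has mean $a_l|q_l|^2+S_l$ and variance $a_l|q_l|^4+2a_l|q_l|^2S_l+S_l^2$. For $l>r$, it has mean $|q'_{l-r}|^2+|q|^2$ and variance $2|q'_{l-r}|^2|q|^2+|q|^4$. Each variance is at most $2|q|^2$ times the mean. The sum therefore has mean $q^\dagger Dq+|q'|^2$ and relative variance at most $2/\min_iD_{ii}$. ∎

The next lemma is a case of the Hunt–Stein theorem [13].

**Lemma 3.** Write $Y=[X\ N]=LQ$. The value $P^*(x;\gamma)$ is attained by an estimator of the form

$$\hat h=Lq+(0,q'),\tag{4}$$

where the unit vector $(q,q')$ is generated from $Q$ and independent randomness. If $\ell\ge m$, the term $q'$ is absent.

*Proof.* Randomized estimators are Markov kernels into complex projective space, taken modulo Lebesgue null sets. They form a convex weak-* compact set. Since $\{\mathcal R\ge x\}$ is closed, each success probability is affine and upper semicontinuous. The optimal kernels thus form a nonempty compact convex set.

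Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal whose last $m-r$ columns are those of $I$. The map $(h,\Sigma,\hat h)\mapsto(gh,g\Sigma g^\dagger,g\hat h)$ preserves the SNR and $\theta$. Hence $\hat h\mapsto g^{-1}\hat h(g\,\cdot)$ is a continuous affine map of the optimal set into itself. Because $\mathcal G$ is solvable, the Markov–Kakutani theorem, applied along its derived series, gives a common fixed point.

Almost every $Y$ is uniquely $g\binom Q0$ with $g\in\mathcal G$, and the first $r$ columns of $g$ form $L$. In these coordinates, Lebesgue measure is equivalent to Haar measure times the uniform measure. By Fubini's theorem, for the fixed point the law of $g^{-1}\hat h(Y)$ depends almost everywhere on $Q$ alone. This is (4). ∎

### B. The Estimator

If $p\ge m$, keep only $m-1$ noise-only samples and redefine $p$ and $B$ accordingly. Set

$$k=\lceil n\ln^2(m/n)\rceil,\qquad J=p-k,\qquad\delta=(n/k)^{1/4}.$$

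If $p<2k$, return the first column of $X$. Otherwise, define $\Pi_0=I$ and

$$\Pi_jy=y-(B_{[j]})^\dagger B_j^{-1}y_{[j]},\qquad1\le j\le J.$$

The map $\Pi_j$ cancels noise by using the first $j$ sensors as references. We average these cancellers. With $u_{-1}=0$, put

$$u_j=\frac1{m+p-2j-1},\quad\omega_j=\frac{p-j}p(u_j-u_{j-1}),\quad W=\sum_{j=0}^J\omega_j,\quad C=\frac1W\sum_{j=0}^J\omega_j\Pi_j.$$

Finally, form the $n\times n$ subarray statistic

$$F=\frac{k+n}J\,X_{[J]}^\dagger B_J^{-1}X_{[J]},$$

and let $\mathcal D$ be the event $\|F\|>1+\delta$.

1. On $\mathcal D$, return $Xv$, where $v$ is the leading unit eigenvector of $F$.
2. Otherwise, return $CXv_0$, where $v_0$ is uniform on the unit sphere of the subspace $X^\dagger\ker B\subseteq\mathbb C^n$.

The design rests on a dichotomy. If the first $J$ sensors see the signal, they reveal the waveform $s$, and the snapshots can be combined coherently. If they do not, they can be used to cancel noise without cancelling the signal.

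### C. The Minimax Theorem

In terms of the original $p$, put $\nu=\max(m-p,0)$ and define

$$\Lambda=\frac m{2(m-\nu)}\ln\Big(1+\frac{2(m-\nu)}{\nu+n}\Big),\qquad\kappa=\Lambda\,\frac\gamma m\cdot\frac{m+n\gamma}{m+\min(\nu,n)\gamma},$$

$$\Psi(x)=\min\big\{\Pr(G_n\ge mx/\gamma),\ e^{-x/\kappa}\big\}.$$

If $p/m\to\phi$, then $\Lambda\to\operatorname{artanh}(\phi)/\phi$, read as $1$ at $\phi=0$ and $\infty$ at $\phi=1$. If $\nu=O(n)$, then $\Lambda\sim\frac12\ln(m/n)$.

**Theorem 1.** Assume (2), and fix $x>0$ and $\epsilon\in(0,1)$. Then

$$\Psi\big((1+\epsilon)x\big)-o(1)\ \le\ P^*(x;\gamma)\ \le\ \Psi\big((1-\epsilon)x\big)+o(1).$$

The left inequality is achieved by the estimator of Section III-B, which does not depend on $\gamma$, $x$ or $\epsilon$. The upper bound given by the first term of $\Psi$ holds even if $\Sigma$ is known.

*Proof.* See Appendix A for the upper bound, and Appendices B and C for the lower bound. ∎

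**Corollary 1.** Under (2), an estimator with $\theta\to0$ in probability, uniformly over $h^\dagger\Sigma^{-1}h\ge\gamma$, exists if and only if $\gamma/\gamma^*\to\infty$, where

$$\gamma^*=m\max\Big\{\frac1n,\ \frac1{\sqrt{n\Lambda}},\ \frac{\min(\nu,n)}{n\Lambda}\Big\}.$$

*Proof.* By Theorem 1, the condition is that $n\gamma/m\to\infty$ and $\kappa\to\infty$. Given the former, $1/\kappa\sim m^2/(\Lambda n\gamma^2)+m\min(\nu,n)/(\Lambda n\gamma)$. ∎

**Corollary 2.** Assume (2), with $n$ fixed, $\gamma/m\to c\in(0,\infty)$ and $p/m\to\phi\in[0,1]$. Then

$$P^*(x;\gamma)\to\min\Big\{e^{-x/c}\sum_{j=0}^{n-1}\frac{(x/c)^j}{j!},\ \exp\Big(-\frac{x}{c}\cdot\frac{\phi}{\operatorname{artanh}\phi}\Big)\Big\}.\tag{5}$$

*Proof.* Here $\kappa\to c\operatorname{artanh}(\phi)/\phi$. Let $\epsilon\downarrow0$ in Theorem 1. ∎

The first term of (5) is a ceiling even when $\Sigma$ is known, and the second tends to $1$ as $\phi\uparrow1$. For each $x$, the ceiling is therefore reached at some $\phi<1$.

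**Remark 1.** The proof also gives a statement about detection in the regime of (1). Without a signal, $\Pr(\mathcal D)$ does not depend on $\Sigma$ and tends to zero. With a signal and $c>0$, Steps 1 and 2 of Appendix C show that $\Pr(\mathcal D\text{ or }\mathcal R\ge x)\to1$ for every $x$, whatever $h$ and $\Sigma$ are. Either the signal is detected at vanishing false alarm rate, or its direction is recovered with vanishing error.

## IV. Comparison with the Leading Generalized Eigenpair

Let $p=m>n$. Let $\lambda_{\max}$ and $v$ be the leading eigenvalue and unit eigenvector of $X^\dagger B^{-1}X$. Then $\lambda_{\max}$ is the statistic of [1], up to scaling. The conventional estimator is $\hat h_{\rm GE}=Xv$, which is proportional to $B^{1/2}$ times the leading eigenvector of $B^{-1/2}AB^{-1/2}$.

This estimator is *affine equivariant*: $\hat h(gX,gN)\propto g\hat h(X,N)$ for every invertible $g$. We may therefore study it with $\Sigma=I$. The eigenvalue part of the next theorem follows from the known exponential law of the smallest eigenvalue of a square complex Wishart matrix [19], [20].

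**Theorem 2.** Let $p=m>n$ and $\Sigma=I$. Given $X$, the variable $1/\lambda_{\max}$ is exponential with rate $\operatorname{tr}A$ and is independent of the direction of $\hat h_{\rm GE}$. That direction has the law of the direction of $Ag$, where $g\in\mathbb C^m$ has density $g^\dagger Ag/\operatorname{tr}A$ with respect to the standard Gaussian law.

*Proof.* See Appendix D. ∎

At $p=m$, then, the generalized eigenvector amounts to one step of power iteration on the perfectly whitened data, from a size-biased random start.

**Remark 2.** Averaging over $X$ at SNR $\gamma$ gives

$$\Pr(\lambda_{\max}\le y)=\mathbb Ee^{-\operatorname{tr}A/y}=\Big(\frac y{1+y}\Big)^{mn}\Big(1+\frac\gamma{1+y}\Big)^{-n}.$$

The formula of [2] for $n\ge m$ thus holds for $n<m$ as well. It yields

$$P_D=1-\frac{1-P_F}{[1+\gamma(1-(1-P_F)^{1/(mn)})]^n}\le1-(1-P_F)^{1+\gamma/m}.$$

So the eigenvalue has no asymptotic power for $\gamma=o(m)$, even when $n$ grows.

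**Corollary 3.** Let $p=m$ and $n=o(m)$, and fix $x>0$. In (b) and (d) the SNR equals $\gamma$.

(a) If $n/\ln m\to\infty$ and $\gamma\sim bm\sqrt{2/(n\ln(m/n))}$ with $b\in(0,\infty)$, then $P^*(x;\gamma)\to e^{-x/b^2}$.

(b) If $n\to\infty$, $\gamma=o(m)$ and $\gamma\sqrt n/m\to b\in[0,\infty]$, then $\mathcal R(\hat h_{\rm GE})\to b^2E$ in distribution.

(c) If $n\to\infty$ and $\gamma\sqrt n/m\to b\in[0,\infty)$, then for every affine equivariant estimator the infimum of $\Pr(\mathcal R\ge x)$ over SNR at least $\gamma$ is at most $\Pr(b^2E\ge x)+o(1)$.

(d) If $n\ge2$ is fixed and $\gamma/m\to c\in(0,\infty)$, then $\limsup\Pr(\mathcal R(\hat h_{\rm GE})\ge x)<\lim P^*(x;\gamma)$.

*Proof.* See Appendix D. ∎

For $\ln m\ll n\ll m$, affine equivariance thus costs a factor asymptotic to $\sqrt{\frac12\ln(m/n)}$ in SNR.

## V. Conclusion

Under (2), Theorem 1 gives the limit on recovering a signal direction in unknown colored noise, and one explicit estimator attains it. Neither an invertible noise sample covariance nor, for growing $n$, an SNR of order $m$ is necessary.

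The upper bound on $P^*$ is a worst case over all covariances, so prior knowledge of $\Sigma$ may allow more. The results are asymptotic, and the tuning of $k$ and $\delta$ is not aimed at small arrays. The sharp constants for $n\asymp m$, and for $p-m\gg\sqrt n$, are not determined here.

## Appendix A. Proof of the Upper Bound in Theorem 1

In all appendices we pass to subsequences along which $n$, $\nu$, $p/m$, $\gamma/m$, $n\gamma/m$ and $\kappa$ converge in $[0,\infty]$ and each case distinction is constant. We write $\phi=\lim p/m$. Here fix $\epsilon'>0$, small in terms of $\epsilon$, and put $\gamma_1=(1+\epsilon')\gamma$. It suffices to bound the average success probability under a prior for which the SNR is at least $\gamma$ with probability tending to one.

**The first term of $\Psi$.** Take $\Sigma=I$ and $h\sim\mathcal{CN}(0,\gamma_1I/m)$, so that $|h|^2/\gamma_1\to1$ in probability. Reveal $s$ to the estimator and put $\rho=\gamma_1|s|^2/m$. The posterior of $h$ is Gaussian with covariance $\gamma_1I/(m(1+\rho))$. Its mean $\mu$ satisfies $|\mu|^2=(1+o_P(1))\gamma_1\rho/(1+\rho)$.

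Every unit estimator therefore has $|\hat h^\dagger h|\le|\mu|+O_P(\sqrt{\gamma_1/m})$, so $\cos^2\theta\le\rho/(1+\rho)+o_P(1)$. Since $|s|^2\sim G_n$,

$$P^*\le\Pr\big(G_n\ge(1-\epsilon)mx/\gamma\big)+o(1).\tag{6}$$

**Reductions for the second term.** We must show $P^*\le e^{-(1-\epsilon)x/\kappa}+o(1)$. This is trivial if $\kappa\to\infty$, and follows from (6) if $n\gamma/m\to0$. So assume that $\kappa$ is bounded and $n\gamma/m$ is bounded away from zero. Then $\gamma\to\infty$. Since $\kappa\ge\Lambda\gamma/m$,

$$\phi=1\quad\Longrightarrow\quad\gamma=o(m)\ \text{ and }\ n\to\infty.\tag{7}$$

**Case 1: $\nu>2n$.** Here $m-\ell=\nu-n>\nu/2$. This tends to infinity, by (7) if $\phi=1$ and trivially otherwise.

Take $\Sigma=I$, and let $h$ be uniform on the sphere of radius $\sqrt\gamma$ in the last $m-\ell$ coordinates. The first $\ell$ rows of $Y$ are pure noise. The noise matrix therefore factors as $L_0Q$ with the same $Q$ as $Y$, and $L_0,Q,h,s$ are independent. With $Q_1$ the first $n$ columns of $Q$, the estimator (4) becomes

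$$\hat h=\sigma h+\xi,\qquad\sigma=s^\dagger Q_1^\dagger q,\qquad\xi=L_0q+(0,q').$$

Since $\xi$ is independent of $h$, we have $|h^\dagger\xi|=o_P(1)|h||\xi|$. Hence

$$\sqrt{\mathcal R}\le(1+o_P(1))\sqrt\gamma\,|\sigma|/|\xi|+o_P(1).$$

Put $D=\operatorname{diag}(m+\ell+1-2i)_{i\le\ell}$. Lemma 2 gives $|\xi|^2\ge(1-o_P(1))q^\dagger Dq$. Since $s$ is independent of $(Q,q)$,

$$|\sigma|^2=E\,|Q_1^\dagger q|^2\le E\,(q^\dagger Dq)\,\|Q_1^\dagger D^{-1}Q_1\|.$$

We claim that $m\|Q_1^\dagger D^{-1}Q_1\|\le(1+o_P(1))\Lambda$. For $\phi=0$ this follows from $m\|D^{-1}\|\to1$. For $\phi>0$,

$$\operatorname{tr}D^{-1}=\tfrac12\ln\frac{m+\ell}{m-\ell}+o(1)\sim\frac{\ell\Lambda}m.$$

Moreover $n\|D^{-1}\|/\operatorname{tr}D^{-1}\to0$. Indeed, the numerator tends to zero if $\phi<1$, while for $\phi=1$ it is at most $1$ and the denominator diverges. Lemma 1 now proves the claim.

In this case $\kappa=\Lambda\gamma/m$, so $\mathcal R\le\kappa E+o_P(1)$, as required.

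**Case 2: $\nu\le2n$.** Now (7) applies and $\Lambda\sim\frac12\ln(m/n)$. Extra noise-only samples cannot decrease $P^*$. We may thus raise $p$ to $\max(p,m-\lfloor(1-\epsilon')n\rfloor)$, while $\nu$, $\Lambda$ and $\kappa$ keep their original values. With the new $p$, put

$$d=n+p-m\in[\epsilon'n,\ n+O(\sqrt n)],\qquad\beta=\frac{m+(m-p)\gamma_1}{(1+\gamma_1)(m+n\gamma_1)}.$$

If $p>m$, then $\kappa\ge\Lambda n\gamma^2/m^2$, so $(p-m)\gamma=o(m)$ by (2). If $p\le m$, then $m-p\ge(1-\epsilon'-o(1))\min(\nu,n)$. In both cases $0<\beta<1$ for large $m$, and

$$\frac\Lambda{m\beta}\le(1+o(1))\frac{(1+\epsilon')^2}{1-\epsilon'}\,\kappa.\tag{8}$$

*The prior.* Draw $\eta\in\mathbb C^m$ with density proportional to $(1+t)^{-p}(1+\beta t)^{-n}$, where $t=|\eta|^2$. This is integrable because $d>0$. Set

$$\Sigma^{-1}=I+\eta\eta^\dagger,\qquad h=\sqrt{\frac{1-\beta}{(1+t)(1+\beta t)}}\ \eta.$$

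Then $(\Sigma+hh^\dagger)^{-1}=I+\beta\eta\eta^\dagger$, and the SNR is $(1-\beta)t/(1+\beta t)$.

The log-density $\psi$ of $\ln t$ is concave, with

$$\psi'=\frac p{1+t}+\frac n{1+\beta t}-d.$$

This vanishes at $t_0=(m+n\gamma_1)/d$, where the SNR equals $\gamma_1$. We have $t_0\to\infty$, and $t_0=o(p)$ by (7). For $|\ln(t/t_0)|\le1$,

$$-\psi''\ge\frac{pt}{(1+t)^2}\ge K:=\frac p{4et_0}\to\infty.$$

For $y\le1$, concavity shows that shifting a point beyond $\ln t_0\pm y$ toward the mode by $y$ raises $\psi$ by at least $Ky^2/2$. Thus $\Pr(|\ln(t/t_0)|\ge y)\le2e^{-Ky^2/2}$. It follows that $t/t_0\to1$ in probability, and the SNR is $(1+o_P(1))\gamma_1$.

*The posterior.* The prior cancels the Gaussian normalizing constants. The joint density of $(Y,\eta)$ is therefore proportional to

$$\exp\big(-\operatorname{tr}YY^\dagger-\eta^\dagger(B+\beta A)\eta\big).$$

Again let $Q_1$ be the first $n$ columns of $Q$. Then $B+\beta A=LML^\dagger$ with $M=I-(1-\beta)Q_1Q_1^\dagger$. Substitute $\zeta=L^\dagger\eta$. The Jacobian $\prod_iL_{ii}^{-2}$ lowers each gamma shape by one, and the density factorizes as follows.

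- The matrix $L$ is independent of $(Q,\zeta)$ and is as in Lemma 2, with $D=\operatorname{diag}(m+\ell-2i)_{i\le m}$.
- The matrix $Q$ has density proportional to $1/\det M$, which is invariant under left multiplication by unitary matrices.
- Given $Q$, we have $\zeta\sim\mathcal{CN}(0,M^{-1})$.

*The bound.* For the estimator $\hat h=Lq$ of Lemma 3, direct substitution gives

$$\cos^2\theta=\Big(1+\frac1t\Big)\frac T{1+T},\qquad T=\frac{|q^\dagger\zeta|^2}{|Lq|^2}=(1+o_P(1))\,E\,\frac{q^\dagger M^{-1}q}{q^\dagger Dq}.\tag{9}$$

The last step uses Lemma 2 and $\min_iD_{ii}=d\to\infty$.

The range of $Q_1$ is uniformly distributed. If $H$ is an orthonormal basis of it, then $M^{-1}\preceq I+\beta^{-1}HH^\dagger$. Also $\operatorname{tr}D^{-1}\sim\Lambda\to\infty$ and $n\|D^{-1}\|\le1/\epsilon'$. By Lemma 1,

$$\frac{q^\dagger M^{-1}q}{q^\dagger Dq}\le\frac1d+\frac{\|H^\dagger D^{-1}H\|}\beta=o(1)+(1+o_P(1))\frac\Lambda{m\beta}.$$

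Since $t\to\infty$ in probability, (8) and (9) give the desired bound once $(1-\epsilon')/(1+\epsilon')^2>1-\epsilon$. ∎

## Appendix B. Properties of the Averaged Canceller

**Lemma 4.** Let $\Sigma=I$, $n=o(m)$ and $2k\le p\le m-1$.

(a) $mW\ge(1-o(1))\Lambda$.

(b) If $z$ is standard and independent of $N$, then $|Cz|^2\le(1+o_P(1))/W$. For any deterministic unit vector $e$, $\mathbb E|e^\dagger Cz|^2\le1/(kW)$.

(c) For deterministic $h$, $\mathbb E|Ch-h|^2\le2|h_{[J]}|^2$.

(d) Suppose $\nu<n$, and let $P$ be the orthogonal projection onto the range of $B$. If $\xi\in\ker B$ is conditionally independent of $B$ given $P$, then $|C\xi|^2=O_P(m/k)|\xi|^2$.

*Proof of (a).* The weights $\omega_j$ are positive. For $\phi=0$, use $W\ge u_0$. In general, summation by parts gives

$$W=\frac kpu_J+\frac1p\sum_{j=0}^{J-1}u_j\ \ge\ \frac1p\sum_{j=0}^Ju_j\ \ge\ \frac1{2p}\ln\frac{m+p}{\nu+2k}.\tag{10}$$

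This settles $0<\phi<1$, since $k=o(m)$. For $\phi=1$ we need $\ln\frac m{\nu+2k}\sim\ln\frac m{\nu+n}$. If $\nu\ge k$, the two sides diverge and differ by at most $\ln3$. If $\nu<k$, both are asymptotic to $\ln(m/n)$.

*Proof of (b).* The matrix $\tilde Y=[z\ N]$ is standard. We have $\Pi_jz=\tilde Yf_j$, where $f_j$ is the shortest vector with first coordinate $1$ that is annihilated by the first $j$ rows of $\tilde Y$. Let $O_j$ project onto the null space of those rows, and put $\pi_j=|O_je_1|^2$, with $e_1$ the first coordinate vector. Then $f_j=O_je_1/\pi_j$. The null spaces are nested, so

$$f_i^\dagger f_j=1/\pi_{\min(i,j)}.$$

By rotation invariance, the ratios $\pi_j/\pi_{j-1}$ are independent $\mathrm{Beta}(p+1-j,1)$ variables. Hence $\mu_j=(p-j)/(p\pi_j)$ is a martingale of mean one, and

$$\mathbb E\mu_J^2=\frac{(p-1)k}{p(k-1)}\le1+\frac1{k-1}.$$

Doob's inequality gives $\max_{j\le J}|\mu_j-1|=o_P(1)$.

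Row $l$ of $\tilde Y$ annihilates $f_j$ for $j\ge l$. Given the earlier rows, coordinate $l$ of $WCz$ is therefore centered complex Gaussian with variance

$$w_l=\sum_{0\le i,j\le\min(l-1,J)}\frac{\omega_i\omega_j}{\pi_{\min(i,j)}}.$$

Put $\bar w_l=\mathbb Ew_l$. For i.i.d. unit exponentials $E_l$,

$$W^2|Cz|^2=\sum_lw_lE_l\le(1+o_P(1))\sum_l\bar w_lE_l.\tag{11}$$

Counting the indices $l>\max(i,j)$ gives

$$\sum_l\bar w_l=\sum_{i,j}\omega_i\omega_jK_{ij},\qquad K_{ij}=p\,\frac{m-\max(i,j)}{p-\min(i,j)}.$$

Put $V_j=(p-j)(p-j-1)u_j/p\ge0$. A direct calculation shows that $(m-j)\omega_j=V_{j-1}-V_j$ for $j\ge1$. Both parts of each row sum then telescope:

$$\sum_jK_{ij}\omega_j=(m-i)u_i+\frac p{p-i}(V_i-V_J)\le(m-i)u_i+(p-i-1)u_i=1.$$

Thus $\sum_l\bar w_l\le W$. The sequence $\bar w_l$ is nondecreasing and is constant on its last $m-J\ge k$ indices, so $\max_l\bar w_l\le W/k$.

The last sum in (11) therefore has mean at most $W$ and variance at most $W^2/k$, which proves the first assertion. The coordinates of $WCz$ are uncorrelated with variances $\bar w_l$, which proves the second.

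*Proof of (c).* We first derive a more general bound. Let $B\sim\mathcal{CW}_m(a,P)$, where $P$ is an orthogonal projection, $P_j$ is invertible and $a>j\ge1$. Regress the underlying Gaussian samples on their first $j$ coordinates. The coefficient matrix is $(P_{[j]})^\dagger P_j^{-1}$. The residuals are independent of the regressors, and their covariance has trace at most $m-j$. Using $P_{[j]}(P_{[j]})^\dagger=P_j$ and $\mathbb EB_j^{-1}=P_j^{-1}/(a-j)$, we obtain, for fixed $y$,

$$\mathbb E|y-\Pi_jy|^2\le\Big(1+\frac{m-j}{a-j}\Big)y_{[j]}^\dagger P_j^{-1}y_{[j]}.\tag{12}$$

Take $P=I$ and $a=p$. For $j\ge1$ we have $\omega_j(m+p-2j)/(p-j)=(u_j+u_{j-1})/p$. By (10), these terms sum to at most $2W$. The term $j=0$ contributes no error, and Jensen's inequality gives (c).

*Proof of (d).* Given its range projection $P$, the matrix $B$ has the law $\mathcal{CW}_m(m,P)$. Indeed, mixing this law over a uniform rank-$p$ projection gives a unitarily invariant matrix whose nonzero eigenvalues are those of a $\mathcal{CW}_p(m,I)$ matrix, and the same is true of $NN^\dagger$.

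By (12) with $a=m$ and Jensen's inequality,

$$\mathbb E\big[|\xi-C\xi|^2\,\big|\,P,\xi\big]\le2|\xi|^2/\lambda_{\min}(P_J).$$

Let $U$ be an orthonormal basis of $\ker B$, and let $\Omega$ project onto the last $m-J=k+\nu$ coordinates. Since $\nu<n=o(k)$, Lemma 1 gives

$$\lambda_{\min}(P_J)=1-\|U_{[J]}\|^2=\lambda_{\min}(U^\dagger\Omega U)=(1+o_P(1))\frac{k+\nu}m.$$

This proves (d). ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

**Reductions.** Under $(X,N)\mapsto(gX,gN)$ with $g$ invertible and lower triangular, $F$ and $X^\dagger\ker B$ are unchanged, and $C$ becomes $gCg^{-1}$. By Cholesky factorization we may assume $\Sigma=I$. Since $\Psi$ increases with $\gamma$, it suffices to treat arbitrary sequences $\gamma$ and $h$ with $|h|^2=\gamma$. We may also assume that $n\gamma/m$ is bounded away from zero, since otherwise $\Psi\to0$.

Discarding samples when $p\ge m$ changes $\nu$ from $0$ to $1$. If $\gamma=o(m)$, this changes $\kappa$ by a factor $1+o(1)$. Otherwise both values of $\kappa$ diverge. So assume $p\le m-1$.

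If $p<2k$, then $\kappa\sim\gamma/m$. The first column of $X$ has $\mathcal R=(1+\gamma)E/G_{m-1}$, which suffices. Assume from now on that $p\ge2k$.

We use an elementary bound. Suppose $\hat h=\sigma(h+e)+\rho$, where $|e|\le\varepsilon|h|$, $|\rho|\le(1+\varepsilon)a$ and $|h^\dagger\rho|\le\varepsilon a|h|$. Resolving $\hat h$ along and across $h$ gives

$$\sqrt{\mathcal R}\ge\frac{(1-\varepsilon)y-\varepsilon}{1+\varepsilon+\varepsilon y},\qquad y=\frac{|\sigma||h|}a.\tag{13}$$

The right side increases with $y$ and tends to $y$ as $\varepsilon\to0$. Below, *success* means $\mathcal R\ge x$, and inclusions between events hold up to probability $o(1)$.

**Step 1: the subarray test.** Put $\tau=|h_{[J]}|^2|s|^2/J$, $\bar s=s/|s|$ and $S=X_{[J]}^\dagger X_{[J]}$. The cross terms in $S/J$ have norm $O_P(\sqrt{\tau n/J})$. Lemma 1 therefore gives

$$\|S/J-I-\tau\bar s\bar s^\dagger\|=(1+\tau)O_P(\sqrt{n/J}).$$

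By (3), $F=\frac{k+n}JS^{1/2}\tilde B^{-1}S^{1/2}$ with $\tilde B\sim\mathcal{CW}_n(k+n,I)$. Applying Lemma 1 to $\tilde B$ and using $J\ge k$,

$$\|F-I-\tau\bar s\bar s^\dagger\|=(1+\tau)O_P(\delta^2).\tag{14}$$

Put $r_1=\delta J/|h_{[J]}|^2\in(0,\infty]$. As $\delta\to0$, for each fixed $\epsilon'\in(0,1)$ we get

$$\{|s|^2\ge(1+\epsilon')r_1\}\subseteq\mathcal D\subseteq\{|s|^2\ge(1-\epsilon')r_1\}.\tag{15}$$

On $\mathcal D$, the error in (14) is $o_P(\tau)$, so $|\bar s^\dagger v|\to1$. The output is $(s^\dagger v)h+Zv$, where $\|Z\|=(1+o_P(1))\sqrt m$ and $|Z^\dagger h|/|h|=O_P(\sqrt n)=o_P(\sqrt m)$. Put $r_0=mx/\gamma$. By (13) with $a=\sqrt m$,

$$\text{success holds on }\ \mathcal D\cap\{|s|^2\ge(1+\epsilon/2)r_0\}.\tag{16}$$

**Step 2: the canceller.** Draw $v_0$ whether or not $\mathcal D$ occurs, and put $\sigma=s^\dagger v_0$. We first show that

$$Xv_0=\sigma h+z+\xi,\qquad z\text{ standard and independent of }N,\qquad|C\xi|^2=o_P(m/\Lambda).\tag{17}$$

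If $\nu\ge n$, then $X^\dagger\ker B=\mathbb C^n$ almost surely. The vector $v_0$ is then independent of everything else, and (17) holds with $\xi=0$.

If $\nu<n$, choose the basis $U$ of $\ker B$ as a function of $P$, in such a way that $U^\dagger h=(\sqrt\lambda,0,\dots,0)^T$. The vector $v_0$ is generated from $U^\dagger X$. Given $N$, it is therefore independent of $PZ$. With an auxiliary standard vector $z'\in\mathbb C^\nu$, put

$$z=PZv_0+Uz',\qquad\xi=U(U^\dagger Zv_0-z').$$

Given $N$, the vector $z$ is standard. The vector $\xi$ depends on $N$ only through $P$, and $|\xi|\le\|U^\dagger Z\|+|z'|=O_P(\sqrt n)$ by the usual norm bound for Gaussian matrices [18, Ch. 4]. Lemma 4(d) gives $|C\xi|^2=O_P(nm/k)$. This is $o_P(m/\Lambda)$ because $\Lambda=O(\ln(m/n))$, and (17) follows.

On $\mathcal D^c$, (15) gives $|h_{[J]}|^2/\gamma\le2\delta m/(\gamma|s|^2)=o_P(1)$. Lemma 4(c) then gives $|Ch-h|=o_P(|h|)$. By Lemma 4(a), (b) and (17), the bound (13) applies to $CXv_0$ with $a=\sqrt{m/\Lambda}$. Therefore

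$$\text{success holds on }\ \mathcal D^c\cap\mathcal E,\qquad\mathcal E=\{\Lambda\gamma|\sigma|^2/m\ge(1+\epsilon)x\}.\tag{18}$$

We claim that

$$\Pr(\mathcal E)\ge e^{-(1+\epsilon)x/\kappa}-o(1).\tag{19}$$

For $\nu\ge n$ this is immediate, since $|\sigma|^2\sim E$ and $\kappa=\Lambda\gamma/m$.

For $\nu<n$, condition on $N$. The columns of $X^\dagger U$ are $y_1=\sqrt\lambda\,s+z_1$ and $z_2,\dots,z_\nu$, where the $z_i$ are independent standard vectors. Gaussian regression gives

$$s=\frac{\sqrt\lambda}{1+\lambda}y_1+\frac{s'}{\sqrt{1+\lambda}},$$

with $s'$ standard and independent of those columns and of $v_0$. Since $v_0$ is uniform in their span, $|y_1^\dagger v_0|^2/(1+\lambda)$ is $G_n$ times an independent $\mathrm{Beta}(1,\nu-1)$ variable, read as $1$ when $\nu=1$. Also $\lambda/\gamma\sim\mathrm{Beta}(\nu,p)$. Hence, for independent standard $g\in\mathbb C^m$ and $g_0\in\mathbb C$, and with $G'_\nu=\sum_{i=1}^\nu|g_i|^2$,

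$$|\sigma|^2\overset d=\frac{\big|\sqrt{\gamma G_n}\,g_1/|g|+g_0\big|^2}{1+\gamma G'_\nu/|g|^2}=(E+o_P(1))\frac{m+\gamma G_n}{m+\gamma G'_\nu}.$$

There are two possibilities.

- If $\gamma=o(m)$, then $n\to\infty$ and $G_n/n\to1$. The denominator $m+\gamma G'_\nu$ has relative standard deviation $\gamma\sqrt\nu/(m+\gamma\nu)\le\sqrt{\gamma/m}\to0$. So $\Lambda\gamma|\sigma|^2/(m\kappa)\to E$ in distribution.
- If $\gamma/m$ is bounded away from zero, then $\Lambda\gamma/m\to\infty$. The last fraction is at least $\min(1,G_n/G'_\nu)$, which is bounded away from zero in probability because $\nu<n$. So $\Pr(\mathcal E)\to1$.

This proves (19).

**Step 3: combining the branches.** Choose $\epsilon'$ so that $(1-\epsilon')(1+\epsilon)/(1+\epsilon')\ge1+\epsilon/2$. The numbers $r_0$ and $r_1$ are deterministic.

Suppose $(1+\epsilon')r_1\le(1+\epsilon)r_0$. By (15) and (16), success holds on $\{|s|^2\ge(1+\epsilon)r_0\}$. The probability of this event is the first term of $\Psi((1+\epsilon)x)$.

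Otherwise, (15) shows that $\mathcal D$ implies $|s|^2\ge(1+\epsilon/2)r_0$, so success holds on all of $\mathcal D$. By (18), it then holds on all of $\mathcal E$. By (19), the probability of $\mathcal E$ is at least the second term of $\Psi((1+\epsilon)x)$, up to $o(1)$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 3

**Theorem 2.** Put $S=X^\dagger X$. By (3), given $X$, the matrix $K=(X^\dagger B^{-1}X)^{-1}$ has density proportional to $e^{-\operatorname{tr}SK}$ on the positive definite cone.

Write $K=\mu I+V\tilde KV^\dagger$, where $\mu=1/\lambda_{\max}$, the columns of $V$ are an orthonormal basis of $v^\perp$, and $\tilde K\succ0$. In eigenvalue coordinates, Lebesgue measure carries the squared Vandermonde determinant. Separating the factors that contain $\mu$ gives $dK\propto(\det\tilde K)^2\,d\mu\,dv\,d\tilde K$. Integrating over $\tilde K$ with the Wishart integral leaves a density proportional to

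$$e^{-\mu\operatorname{tr}S}\det(V^\dagger SV)^{-n-1}\ \propto\ e^{-\mu\operatorname{tr}A}\,(v^\dagger S^{-1}v)^{-n-1}.\tag{20}$$

For $g$ as in the theorem, $y=X^\dagger g$ has density proportional to $|y|^2e^{-y^\dagger S^{-1}y}$. Radial integration shows that its direction has the density of $v$ in (20). Finally, $Xy=Ag$. ∎

**Corollary 3(a).** Here $n\to\infty$, $n\gamma/m\to\infty$ and $\kappa\sim\Lambda n\gamma^2/m^2\to b^2$. Apply Theorem 1 and let $\epsilon\downarrow0$.

**Corollary 3(b).** Take $\Sigma=I$ and $h$ along the first coordinate, and put $R=I+hh^\dagger$. If $g$ is standard and independent of $X$, then

$$\frac{g^\dagger Ag}{\operatorname{tr}A}=\frac{(|g|^2+\gamma|g_1|^2)G_n}{\operatorname{tr}A}\to1$$

in probability. By Scheffé's lemma, we may use this independent $g$ in Theorem 2 at a cost of $o(1)$ in total variation.

Put $w=R^{1/2}g/|R^{1/2}g|$. Decomposing the standard matrix $R^{-1/2}X$ along $w$ gives

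$$\frac{Ag}{|X^\dagger g|}=R^{1/2}\big(\sqrt{G_n}\,w+(I-ww^\dagger)z\big),$$

with $z$ standard and independent of $(g,G_n)$. The first coordinate has modulus

$$(1+o_P(1))(1+\gamma)\sqrt{n/m}\,|g_1|+O_P(\sqrt{1+\gamma}).$$

The remaining coordinates have norm $(1+o_P(1))\sqrt m$. Hence $\sqrt{\mathcal R}\to b|g_1|$ in distribution.

**Corollary 3(c).** The infimum increases with $\gamma$, so we may assume $b>0$. Use the prior of Case 2 in Appendix A with $p=m$. Its analysis up to (9), apart from (8), which is not needed here, uses only $n\to\infty$, $n=o(m)$ and $\gamma=o(m)$.

An affine equivariant estimator has the form $Lq$ with $q\propto\hat h(Q)$. The law of $Q$ is unitarily invariant, so the direction of $q$ is uniform. Lemma 1 gives $q^\dagger Dq=(1+o_P(1))m$, while $q^\dagger M^{-1}q\le1/\beta$. Therefore $T\le(1+o_P(1))E/(m\beta)$ in (9), and $1/(m\beta)\to(1+\epsilon')^2b^2$. Let $\epsilon'\downarrow0$.

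**Corollary 3(d).** Here $S/m\to I+css^\dagger$ in probability and $\mathcal R=c|s^\dagger v|^2+o_P(1)$. By (20), given $s$, the limiting direction of $v$ has a strictly positive density on the sphere. The event $c|s^\dagger v|^2<x\le c|s|^2$ thus has positive probability in the limit. Consequently $\limsup\Pr(\mathcal R\ge x)<\Pr(cG_n\ge x)$, and the right side is (5) at $\phi=1$. ∎
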